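# A rounding proof of consistency for surgery scheduling with quantile regression forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean et al. (2022) schedule surgeries by sample average approximation, drawing scenarios from a quantile regression forest. Their main theorem says that, for bounded and conditionally independent durations, the expected cost of the resulting schedule converges in probability to the optimum. We prove it by rounding the durations to a finite grid and using the variance of a binomial count. The only statistical input is pointwise consistency of the forest, which the original proof also takes from Meinshausen (2006). Given this input, the argument extends to unbounded durations with finite means. It also gives the asymptotic bounds for robust scheduling (with a positive overtime cost) and distributionally robust scheduling (with finite means). We prove the input itself, under Meinshausen's regularity conditions, when the splits ignore the responses or the leaf sizes grow faster than the logarithm of the sample size.

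**Keywords** Surgery scheduling · Quantile regression forests · Sample average approximation · Robust optimization · Consistency

## 1 Introduction

Hospital records make it possible to estimate a separate duration distribution for each surgical case. Dean, Meisami, Lam, Van Oyen, Stromblad and Kastango [5] do so with a quantile regression forest (QRF). They then set start times by sample average approximation (SAA), robust optimization (RO), or distributionally robust optimization (DRO). Their principal guarantee, Theorem 1 of [5], is that the SAA schedule is asymptotically optimal. Its proof must control two errors: the forest is learned from finitely many patients, and the schedule is computed from finitely many scenarios drawn from that forest.

The proof in [5] starts from Meinshausen's consistency theorem [11] and treats the errors separately. For the first, it telescopes a product measure, bounds the total variation of conditional expected costs, and integrates by parts. For the second, it shows that the costs form a Vapnik–Chervonenkis class and applies a Glivenko–Cantelli theorem that is uniform over sampling distributions.

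Related work suggests other routes. Bertsimas and Kallus [3] use equicontinuity to pass from pointwise to locally uniform convergence of estimated objectives. Kannan, Bayraksan and Luedtke [9], working with regression residuals, compare each scenario with one from the true distribution and then use a uniform law of large numbers. Adapting their argument gives the shortest alternative we know. It requires a coupling of the two samples, a proof that the coupling distance vanishes, and the uniform law, which in turn is proved by covering the decision set [13].

Our proof needs none of those three steps. Rounding the durations changes the cost of every schedule only slightly. After rounding there are finitely many outcomes, and the number of scenarios with a given outcome is a binomial count whose success probability converges to the right value. This single count controls both errors for all schedules at once. The complete proof is Appendix A.1.

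Finite partitions are a classical tool for uniform convergence, as in Ranga Rao [12] and Billingsley and Topsøe [4]. Scheduling with discrete durations, including sampling bounds, is studied in [1, 2]. We claim no novelty for discretization itself. Our contribution is to show that one application of it replaces all the machinery above. As by-products, we weaken boundedness to finite means and obtain short proofs of the RO and DRO guarantees of [5].

Section 2 sets up the model and Section 3 states what is needed from the forest. Section 4 gives the results, and Section 5 concludes. All proofs are in Appendix A.

## 2 The scheduling model

We use the model of [5], which follows [6]. One room hosts $n$ surgeries in a fixed order, with durations $Z=(z_1,\dots,z_n)\in\mathbb R_+^n$. A schedule is a vector of time allowances in

$$\mathcal X=\Big\{X\in\mathbb R_+^n:\ \sum_{i=1}^n x_i\le T\Big\}.$$

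The waiting times $w_1,\dots,w_n$ and the overtime $w_{n+1}$ are given by

$$w_1=0,\qquad w_{i+1}=\max\{0,\ w_i+z_i-x_i\},\quad i=1,\dots,n. \tag{1}$$

With an overtime rate $\phi\ge0$, the cost of the day is

$$f(X,Z)=\sum_{i=2}^n w_i+\phi\,w_{n+1}. \tag{2}$$

## 3 Forest estimates of conditional distributions

Patient $i$ has a fixed feature vector $\xi_i$ and duration distribution function $F_i=F(\cdot\mid\xi_i)$. As in [5], durations are independent given the features, so $Z$ has law $P=\prod_i F_i$.

A QRF is trained on $N$ independent, identically distributed observations. Each tree returns the empirical distribution of the training durations in the leaf containing $\xi_i$, and $\hat F_i$ is the average over the trees. Given the data and the forest, scenarios $Z^1,\dots,Z^K$ are drawn independently from $\hat P=\prod_i\hat F_i$. We write $\Pr$ and $\mathbb E$ for probability and expectation over the data, forest and scenarios.

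We use one property of the estimates:

$$\hat F_i(z)\xrightarrow{p}F_i(z)\quad\text{as }N\to\infty,\qquad\text{for each } i \text{ and each } z\in\mathbb R. \tag{C}$$

The results of Section 4 hold for any random distribution functions on $\mathbb R_+$ that satisfy (C).

Dean et al. assume the five conditions listed in Appendix A.5. Theorem 1 of Meinshausen [11] states that, under those conditions,

$$\sup_z|\hat F(z\mid\xi)-F(z\mid\xi)|\xrightarrow{p}0\quad\text{for every }\xi.$$

This implies (C), and it is the only use that the proof of Theorem 1 in [5] makes of the conditions.

Elie-Dit-Cosaque and Maume-Deschamps [7] point out that Meinshausen's argument treats the forest weights as nonrandom. We therefore also prove (C) directly in Appendix A.5, for splits that ignore the training durations and for leaves much larger than $\log N$. We do not reprove it outside these two cases. There, the step from the five conditions to (C) rests on [11], exactly as it does in [5].

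## 4 Guarantees for individualized optimization

### 4.1 Expected cost and sample average approximation

Define

$$H(X)=E_P f(X,Z),\qquad H^*=\inf_{X\in\mathcal X}H(X),\qquad \tilde H(X)=\frac1K\sum_{k=1}^K f(X,Z^k).$$

Let $\tilde X^*$ be any measurable minimizer of $\tilde H$ on $\mathcal X$. The SAA linear program of [5] relaxes (1) to inequalities. It has the same optimal schedules, because (1) gives the smallest waiting times that satisfy those inequalities.

**Theorem 1** *Assume (C), and suppose that all $F_i$ and $\hat F_i$ are supported in a fixed interval $[0,B]$. Then, as $K,N\to\infty$ at any relative speed,*

$$\sup_{X\in\mathcal X}|\tilde H(X)-H(X)|\xrightarrow{p}0\qquad\text{and}\qquad H(\tilde X^*)\xrightarrow{p}H^*.$$

The proof is in Appendix A.1.

This contains Theorem 1 of [5], which assumes Meinshausen's conditions and almost surely bounded durations. Those conditions supply (C) as explained in Section 3. The forest puts mass only on training durations, so it inherits their bound.

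Boundedness excludes common duration models such as the log-normal, but it can be removed. Once a surgery is longer than the whole day, any further delay costs the same under every schedule.

**Corollary 1** *If (C) holds and every $F_i$ has a finite mean, then $H(\tilde X^*)\xrightarrow{p}H^*$ as $K,N\to\infty$.*

The proof is in Appendix A.2.

### 4.2 The robust formulation

Fix $\delta\in(0,1)$. The target is now the best attainable cost quantile,

$$H_\delta^*=\inf_{X\in\mathcal X}\ \min\{q:\ P(f(X,Z)\le q)\ge1-\delta\}.$$

See [14] for convergence results when an estimated quantile is minimized directly. The RO method of [5] instead chooses bounds $\Gamma_{k,i}$ and computes

$$V_{\rm RO}=\min_{X\in\mathcal X,\ Q\ge0}\Big\{\sum_{i=2}^nQ_i+\phi Q_{n+1}:\ Q_{i+1}\ge\Gamma_{k,i}-\sum_{j=k}^i x_j\ \text{ for } 1\le k\le i\le n\Big\}. \tag{3}$$

Call a scenario *covered* if $\sum_{j=k}^i z_j\le\Gamma_{k,i}$ for all $k\le i$. In [5] the bounds come from the $\lfloor K(1-\delta)\rfloor$-th order statistic of the scenarios' largest absolute standardized block sums. By construction, they cover at least that many scenarios. The printed indices in [5] differ by one between the calibration and the program; we attach each bound to the same block in both.

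**Theorem 2** *Assume (C) and $\phi>0$. Suppose the bounds always cover at least $\lfloor K(1-\delta)\rfloor$ scenarios. Then, for every $\epsilon>0$,*

$$\Pr(H_\delta^*\le V_{\rm RO}+\epsilon)\to1\quad\text{as }K,N\to\infty.$$

The proof is in Appendix A.3. This is the conclusion of Theorem 2 of [5], with its lower limit understood in probability.

### 4.3 The distributionally robust formulation

Choose thresholds $q_{i1}<\dots<q_{im}$, possibly from the data, and put $r_{ij}=\hat F_i(q_{ij})$. As in [5], assume $r_{im}=1$. Let $\pi_{io}=o-i$ for $i\le o\le n$, and let $\pi_{i,n+1}=n-i+\phi$. The DRO program of [5] is

$$
\begin{aligned}
V_{\rm DRO}=\min_{X\in\mathcal X,\ \lambda,\rho,\mu}\ &\sum_{i=1}^n\lambda_i+\sum_{i=1}^n\sum_{j=1}^m r_{ij}\rho_{ij}\\
\text{s.t. }\ &\mu_{io}\ge q_{ij}\pi_{io}-\sum_{k=j}^m\rho_{ik}, && i\le n,\ \ i\le o\le n+1,\ \ j\le m,\\
&\sum_{i=g}^{\min\{o,n\}}(\mu_{io}-x_i\pi_{io}-\lambda_i)\le0, && g\le n,\ \ g\le o\le n+1.
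\end{aligned}\tag{4}
$$

**Theorem 3** *If (C) holds and every $F_i$ has a finite mean, then for every $\epsilon>0$,*

$$\Pr(H^*\le V_{\rm DRO}+\epsilon)\to1\quad\text{as }N\to\infty.$$

The proof is in Appendix A.4. This is the conclusion of Theorem 3 of [5]. The assumption of finite means ensures that $H^*$ is finite.

## 5 Conclusion

Once the estimated distribution functions converge pointwise, consistency of the SAA schedule for bounded durations reduces to convergence of finitely many frequencies. The same frequencies give the RO and DRO bounds. The argument uses nothing specific to forests, so it applies to any estimator satisfying (C). It is not designed to give good rates, since the size of the grid is exponential in the number of surgeries.

## A: Proofs

### A.1: Proof of Theorem 1

Put $L=n(n+\phi)$. If $h\ge0$ and $z_j\le z_j'+h$ for all $j$, induction in (1) gives $w_{i+1}(X,Z)\le w_{i+1}(X,Z')+ih$. Hence

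$$f(X,Z)\le f(X,Z')+Lh. \tag{5}$$

In particular $f$ is nondecreasing in $Z$. Since $f(X,0)=0$, we also have $0\le f\le LB$ on $[0,B]^n$.

Fix $h>0$ with $B/h$ an integer. Round each duration up to a multiple of $h$, so that the rounded vector lies in the finite grid $G=\{0,h,\dots,B\}^n$. Let $p_v$ and $\hat p_v$ be the probabilities of rounding to $v$ under $P$ and $\hat P$. Let $\tilde p_v$ be the fraction of scenarios that round to $v$. By (C),

$$\hat p_v=\prod_{i=1}^n\big(\hat F_i(v_i)-\hat F_i(v_i-h)\big)\xrightarrow{p}p_v. \tag{6}$$

Given the data and the forest, $K\tilde p_v$ is binomial with parameters $K$ and $\hat p_v$. Thus $\mathbb E(\tilde p_v-\hat p_v)^2\le1/(4K)$ for every $N$, and so

$$\tilde p_v\xrightarrow{p}p_v\quad\text{as }K,N\to\infty. \tag{7}$$

Rounding turns $H(X)$ into $\sum_v p_vf(X,v)$ and $\tilde H(X)$ into $\sum_v\tilde p_vf(X,v)$. By (5), it raises each by an amount in $[0,Lh]$. Therefore

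$$\Delta:=\sup_{X\in\mathcal X}|\tilde H(X)-H(X)|\le Lh+LB\sum_{v\in G}|\tilde p_v-p_v|. \tag{8}$$

The finite sum tends to zero in probability by (7), and $h$ can be arbitrarily small. Hence $\Delta\xrightarrow{p}0$. Finally, for every $X\in\mathcal X$,

$$H(\tilde X^*)\le\tilde H(\tilde X^*)+\Delta\le\tilde H(X)+\Delta\le H(X)+2\Delta,$$

so $0\le H(\tilde X^*)-H^*\le2\Delta$. ∎

### A.2: Proof of Corollary 1

Take $B\ge T$, and let $Z\wedge B$ be $Z$ with each coordinate capped at $B$. We claim that, for $X\in\mathcal X$,

$$f(X,Z)=f(X,Z\wedge B)+e_B(Z),\qquad e_B(Z)=\sum_{j=1}^n(n-j+\phi)(z_j-B)^+. \tag{9}$$

This is clear if no duration exceeds $B$. Otherwise let $j$ be the first index with $z_j>B$. Both vectors give the same $w_1,\dots,w_j$. For either vector and every $i\ge j$,

$$w_j+\sum_{t=j}^i(z_t-x_t)\ge B-T\ge0.$$

By induction in (1), the left side equals $w_{i+1}$. Capping therefore lowers $w_{i+1}$ by exactly $\sum_{t\le i}(z_t-B)^+$, and summing in (2) gives (9).

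By (9), capping shifts $H$ and $\tilde H$ by finite amounts that do not depend on $X$. It changes neither the minimizers of $\tilde H$ nor the gap $H(\tilde X^*)-H^*$. The capped distribution functions are unchanged below $B$ and equal to one from $B$ on, so they satisfy (C). Theorem 1 now applies. ∎

### A.3: Proof of Theorem 2

Round up with mesh $h=\epsilon/L$. The derivation of (7) holds at every grid point and does not use boundedness. For a set $A$ of grid points, write $p(A)=\sum_{v\in A}p_v$, and define $\tilde p(A)$ likewise.

Let $(X,Q)$ solve (3), and let $A$ consist of the roundings of the covered scenarios. Then $\tilde p(A)\ge1-\delta-1/K$. Unrolling (1), every covered scenario satisfies

$$w_{i+1}=\max\Big\{0,\ \max_{k\le i}\sum_{j=k}^i(z_j-x_j)\Big\}\le Q_{i+1}.$$

Its cost is thus at most $V_{\rm RO}$, and (5) gives $f(X,v)\le V_{\rm RO}+\epsilon$ for all $v\in A$.

Suppose that $V_{\rm RO}+\epsilon<H^*_\delta$. By monotonicity of $f$ and the definition of $H_\delta^*$,

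$$p(A)\le P\big(f(X,Z)\le V_{\rm RO}+\epsilon\big)<1-\delta.$$

Also $\phi(v_i-T)\le f(X,v)<H_\delta^*$ for every $v\in A$ and every $i$. So $A$ lies in the fixed cube $[0,\,T+H_\delta^*/\phi]^n$.

This cube contains only finitely many sets $A'$ of grid points with $p(A')<1-\delta$. For each of them, (7) gives $\Pr(\tilde p(A')\ge1-\delta-1/K)\to0$. A union bound completes the proof. ∎

### A.4: Proof of Theorem 3

We first check weak duality directly, using the interval decomposition from which (4) is built [5, 10]. Take a feasible point of (4) and any $Z$ with $z_i\le q_{im}$ for all $i$. Apply the first constraint with the least $j$ such that $z_i\le q_{ij}$. Since $\pi_{io}\ge0$,

$$\pi_{io}z_i\le\mu_{io}+\sum_{k=1}^m\rho_{ik}\mathbf 1\{z_i\le q_{ik}\}.$$

Cut $\{1,\dots,n+1\}$ into intervals $[g,o]$, starting a new one at each $g$ with $w_g=0$. On such an interval, $w_t=\sum_{i=g}^{t-1}(z_i-x_i)$. The interval therefore contributes $\sum_{i=g}^{\min\{o,n\}}\pi_{io}(z_i-x_i)$ to $f$. Summing over the intervals and using the second constraint gives

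$$f(X,Z)\le\sum_i\lambda_i+\sum_{i,k}\rho_{ik}\mathbf 1\{z_i\le q_{ik}\}.$$

This holds $\hat P$-almost surely because $r_{im}=1$. Taking expectations yields $V_{\rm DRO}\ge\inf_X E_{\hat P}f(X,Z)$.

As the means are finite, we can choose $B\ge T$ with $E_Pe_B(Z)<\epsilon/2$. Apply (6) and the bound (8) to the capped durations, with $\hat p$ in place of $\tilde p$. With probability tending to one, every $X\in\mathcal X$ then satisfies

$$E_{\hat P}f(X,Z)\ge E_{\hat P}f(X,Z\wedge B)\ge E_Pf(X,Z\wedge B)-\epsilon/2\ge H^*-\epsilon,$$

where the last step uses (9). ∎

### A.5: Conditions for forest consistency

Let $(\Xi_t,Y_t)$, $t=1,\dots,N$, be the training features and durations. Each tree partitions $[0,1]^d$ by successive axis-parallel splits. The conditions of [11], with bounds common to all trees, are as follows.

**Condition 1** The features are uniform on $[0,1]^d$, or more generally have a density between constants $0<c_0\le c_1$.

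**Condition 2** Every leaf holds at least $\kappa_N$ and at most $o(N)$ observations, where $\kappa_N\to\infty$.

**Condition 3** Each split uses any given coordinate with probability at least $\alpha>0$. Each child receives at least a fraction $\gamma>0$ of its parent's observations.

**Condition 4** There is a constant $\Lambda$ with $|F(z\mid\xi)-F(z\mid\xi')|\le\Lambda\|\xi-\xi'\|_1$ for all $z,\xi,\xi'$.

**Condition 5** Each $F(\cdot\mid\xi)$ is strictly increasing.

The restatement in [5] calls the minimum leaf size non-decreasing; we keep the growth requirement of [11]. Below, the probability in Condition 3 is conditional on the data and the earlier splits.

**Proposition 1** *Assume Conditions 1–4. Then (C) holds in each of the following cases:*

*(a) given the training features, each tree is independent of the training durations;*

*(b) $\kappa_N/\log N\to\infty$.*

The shrinking-leaf argument below follows [11, 15]. Case (b) uses a crude form of the uniform concentration over leaves in [16].

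*Proof.* Fix $\xi$, $z$ and one tree. Let $R$ be the leaf containing $\xi$, and let $I=\{t:\Xi_t\in R\}$. By Condition 4, the tree's estimate differs from $F(z\mid\xi)$ by at most

$$\Lambda\operatorname{diam}_1(R)+|S_I|,\qquad S_I=\frac1{|I|}\sum_{t\in I}\big(\mathbf 1\{Y_t\le z\}-F(z\mid\Xi_t)\big).$$

We show that both terms tend to zero in mean, with bounds common to all trees. Averaging over the trees then gives (C).

*The diameter.* Let $\nu$ be the law of the features and $\nu_N$ their empirical law. On a grid of mesh $h$, every box lies between two unions of cells whose $\nu$-measures differ by at most $2dc_1h$. The finitely many cell frequencies converge, so $\sup_{\text{boxes}}|\nu_N-\nu|\xrightarrow{p}0$. Fix a depth $D$, and let $\mathcal E_N$ be the event that this supremum is at most $\gamma^D/2$.

A node at depth $s$ holds at least $\gamma^sN$ observations. For large $N$, Condition 2 therefore forces every node $U$ of depth less than $D$ to be split. Each child $U'$ has $\nu_N(U')\ge\gamma\nu_N(U)\ge\gamma^D$. On $\mathcal E_N$ it follows that

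$$\nu(U')\ge\tfrac12\nu_N(U')\ge\tfrac\gamma2\nu_N(U)\ge\tfrac\gamma3\nu(U).$$

So each child has at least a fraction $\beta=\gamma c_0/(3c_1)$ of its parent's volume, and the split multiplies the side being cut by at most $1-\beta$. By Condition 3, each of the first $D$ steps toward $\xi$ multiplies every expected side length by at most $1-\alpha\beta$, given data in $\mathcal E_N$. Hence

$$\mathbb E\operatorname{diam}_1(R)\le d(1-\alpha\beta)^D+d\Pr(\mathcal E_N^c).$$

Let $N\to\infty$ and then $D\to\infty$.

*The average.* Given the features, the $N$ variables $\mathbf 1\{Y_t\le z\}-F(z\mid\Xi_t)$ are independent and centered, and each lies in an interval of length one. In case (a) we may also condition on the tree, which gives $\mathbb E S_I^2\le1/(4\kappa_N)\to0$.

In case (b) we use Hoeffding's inequality [8]: an average of $k$ such variables exceeds $\eta$ in absolute value with probability at most $2e^{-2k\eta^2}$. Boxes cut out at most $N^{2d}$ nonempty index sets, since each set is determined by its smallest and largest value in each coordinate. A union bound over the sets of size at least $\kappa_N$ gives

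$$\Pr(|S_I|>\eta)\le2N^{2d}e^{-2\kappa_N\eta^2}\to0\qquad\text{for every }\eta>0.$$

Since $|S_I|\le1$, it follows that $\mathbb E|S_I|\to0$. ∎
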